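# The one dimensional Euclidean matching problem off criticality: exact solution, correlation functions and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal matching of $N$ grid points with $M$ uniform random points on the interval and on the circumference, with cost exponent $1<p<\infty$, in the critical window $|M-N|/\sqrt N\to\theta\in[0,\infty)$. The known description by a single Brownian bridge is the case $\theta=0$. For $\theta>0$ the rescaled displacement field converges to a chain of rescaled bridges, which are independent given their lengths. The law of the lengths does not depend on $p$. We compute the cyclically averaged correlation function for all $p$, all $\theta$ and both boundary conditions. It is fully explicit for $p=2$. For other exponents, $p$ enters only through one probability law on $[0,1]$, which does not depend on $\theta$. In the large $\theta$ limit the correlation has a negative tail, independent of $p$, with correlation length exponent $\nu=2$.

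## I. Introduction

Let $\mathfrak K_{N,M}$ be the complete bipartite graph on two sets $\mathcal R$ and $\mathcal B$, with $N$ and $M$ vertices. A matching is a set of disjoint edges covering the smaller set, and the assignment problem asks for a matching of least total weight. In the one dimensional *grid–Poisson problem*, $\mathcal R$ is the grid $x_i=\frac{2i-1}{2N}$ and $\mathcal B$ consists of $M$ independent uniform points of $[0,1]$. An edge of length $w$ has weight $w^p$, with $1<p<\infty$. Lengths are measured on the interval (open boundary conditions, obc) or on $\mathbb R/\mathbb Z$ (periodic boundary conditions, pbc).

The optimal matching is encoded in a displacement field. For $t\in(\frac{i-1}N,\frac iN]$, let $m_N(t)$ be $\sqrt N$ times the signed length of the edge at $x_i$. Edges are oriented from the larger set to the smaller one, and from the grid if $M=N$. An unmatched grid point is a *vacancy*, and there we put $m_N=0$. Extending $m_N$ with period one, we define the rescaled cost and the correlation function
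$$
\mathfrak e_p=\int_0^1|m_N|^p\,dt,\qquad C_N(\tau)=\int_0^1\langle m_N(t)m_N(t+\tau)\rangle\,dt,\quad\tau\in[0,1].
$$
The average over $t$ is thus cyclic for both boundary conditions.

The case $M=N$ was solved by Boniolo, Caracciolo and Sportiello [1] and by Caracciolo and Sicuro [2]; see [3] for finite size corrections and other costs. Let $\mathsf B$ be a Brownian bridge, extended periodically. Put $\psi(x)=\operatorname{sign}(x)|x|^{p-1}$ and define $\lambda_p$ by $\int_0^1\psi(\mathsf B+\lambda_p)\,dt=0$. Then $m_N$ tends to $\mathsf B$ for obc and to $\mathsf B+\lambda_p$ for pbc, and [2]
$$
C_N(\tau)\to c-\phi(\tau),\qquad\phi(\tau)=\tfrac12\tau(1-\tau).\tag{1}
$$
Here $c=\frac16$ for obc, while $c=c_p:=\langle\int_0^1(\mathsf B+\lambda_p)^2dt\rangle$ for pbc, with $c_2=\frac1{12}$.

The density $\rho=M/N=1$ is a critical point. Its neighbourhood was explored numerically in [1], where the sign correlations were found to scale with $(\rho-1)N^{1/\nu}$, $\nu=1.95\pm0.05$. For two random sets of unequal size and $p=1$, Zhai, Shen and Ouyang [4] split the solution into balanced segments and derived approximate formulas for the mean cost. We know of no earlier exact expression for the correlation function off criticality.

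Here the solution of [2] is extended to the whole critical window. The statement uses three ingredients.

*Two cut bridges.* Let $U_p\in\mathbb R/\mathbb Z$ minimise $\int_0^t\psi(\mathsf B+\lambda_p)$, and let $U_o\in[0,1]$ minimise $\int_0^t\psi(\mathsf B)$. Both are almost surely unique (Appendix C). The profiles
$$
e_p(v)=\mathsf B(U_p+v)+\lambda_p,\qquad e_o(v)=\mathsf B(U_o+v),\qquad v\in[0,1],
$$
vanish at both ends.

*Two laws on $[0,1]$.* Let $V_p$ have density $\big\langle|e_p(v)|^{p-2}/\int_0^1|e_p|^{p-2}\big\rangle$, so that $V_2$ is uniform. Let $V_o$ have the $\mathrm{Beta}(\frac14,\frac14)$ law. For $\bullet=p,o$, put
$$
\gamma_\bullet(x)=\big\langle(V_\bullet-x)_+^2\big\rangle-\tfrac14(1-x)_+^2 .
$$

*A random partition.* For $\theta>0$, let $(T_x)_{0\le x\le\theta}$ be the stable subordinator with marginal densities $f_x(t)=x(2\pi t^3)^{-1/2}e^{-x^2/2t}$, conditioned on $T_\theta=1$. Its jumps $\ell_i$ sum to one. A jump chosen with probability equal to its length is distributed as [5, 6]
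$$
\ell=\frac{Z^2}{Z^2+\theta^2},\qquad Z\sim\mathcal N(0,1).\tag{2}
$$
For $\theta=0$ we set $\ell=1$.

**Theorem.** *Let $1<p<\infty$ and $|M-N|/\sqrt N\to\theta\in[0,\infty)$, with either sign of $M-N$.*

*(a) The field $m_N$ converges in law, in the uniform norm, to a continuous field $m$. For $\theta=0$, $m$ is $\mathsf B$ (obc) or $\mathsf B+\lambda_p$ (pbc). For $\theta>0$ it is built as follows.*

- *For pbc, rotate the closed range of $T$ by an independent uniform angle. Its complement consists of arcs $(\alpha_i,\alpha_i+\ell_i)$, called blocks. Put $m(\alpha_i+\ell_iv)=\sqrt{\ell_i}\,e^{(i)}(v)$, where the $e^{(i)}$ are independent copies of $e_p$, and put $m=0$ outside the blocks.*
- *For obc, use an independent copy of $e_o$ in the block containing the origin. Then rotate so that the origin has relative position $1-U_o$ in that block.*

*(b) The correlation function converges to*
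$$
C(\tau)=g(\tau)+g(1-\tau),\qquad
g(\tau)=\begin{cases}\big\langle\ell\,\gamma_p(\tau/\ell)\big\rangle&\text{for pbc},\\[2pt]
\big\langle\ell(1-\ell)\,\gamma_p(\tau/\ell)+\ell^2\gamma_o(\tau/\ell)\big\rangle&\text{for obc}.\end{cases}\tag{3}
$$
*Moreover $\operatorname{Var}V_p=c_p$. For $p=2$ one has $\gamma_2(x)=\frac1{12}(1-x)_+^2(1-4x)$.*

At $\theta=0$, eq. (3) reduces to eq. (1).

Several ideas used below come from other problems. The block law of Section II is that of the parking problem [6]. It is known to be shared by many *sequential* local parking rules [7], and our count is a version of Pollak's rotation argument. For $p=2$, the continuum problem of Section III is related to the Burgers equation with Brownian initial velocity, where subordinators appear in the work of Bertoin [8]. Gaussian integration by parts was applied to least squares isotonic regression by Meyer and Woodroofe [9]. The law of $U_o$ for $p=2$ is due to Majumdar, Rosso and Zoia [10].

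## II. Exact solution at finite size

In this section an edge of signed length $d$ may have any even, strictly convex weight $\chi(d)$.

Put $n=\min(M,N)$ and $k=|M-N|$. Let $u_1<\dots<u_n$ be the smaller set and $v_1<\dots<v_{n+k}$ the larger one. For pbc we extend both sequences periodically, as in [11]. Taking the shortest lift of each edge turns a matching into an injection $\pi:\mathbb Z\to\mathbb Z$ with $\pi(j+n)=\pi(j)+n+k$. Conversely, each such injection projects to a matching of no greater cost. In both geometries we therefore minimise $\sum_{j=1}^n\chi(u_j-v_{\pi(j)})$.

If $j<j'$ and $\pi(j)>\pi(j')$, exchanging the two partners (periodically, for pbc) lowers the cost by strict convexity. Hence $\pi(j)=j+K_j$, where $K$ is an *admissible* sequence: it is integer, nondecreasing, and satisfies
$$
0\le K_j\le k\quad\text{(obc)},\qquad K_{j+n}=K_j+k\quad\text{(pbc)}.
$$

For the rest of the section let $M<N$, and take the lattice spacing as the unit of length. The optimum is almost surely unique. Indeed, the cost difference between $K$ and $K'$ is strictly monotone in any $u_j$ for which $K_j\ne K'_j$.

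Call *block* a vacancy together with the occupied sites that follow it, identifying the ends of the interval for obc. List the block sizes $L_1,\dots,L_k$ cyclically, starting from the block that contains the last site.

**Proposition 1.** *For $M<N$, both boundary conditions and every such $\chi$,*
$$
\Pr(L_1,\dots,L_k)=\frac{M!}{N^M}\,L_1\prod_{i=1}^k\frac{L_i^{L_i-1}}{L_i!},\qquad\sum_iL_i=N.\tag{4}
$$
*Given the sizes, the blocks are independent. A block of size $L$ is distributed as the solution of the pbc problem with $L$ sites and $L-1$ points, read cyclically from its vacancy. The one exception is the first block for obc, where the obc problem takes the place of the pbc one.*

*Proof.* Consider a maximal run of $s$ occupied sites, with displacements $d_1,\dots,d_s$, and the conditions
$$
\text{(L)}\ \ \sum_{j\le r}[\chi(d_j+1)-\chi(d_j)]\ge0,\qquad
\text{(R)}\ \ \sum_{j\ge r}[\chi(d_j-1)-\chi(d_j)]\ge0,
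$$
each required for all $1\le r\le s$. We claim that an admissible $K$ is optimal if and only if (L) holds for every run with a vacancy on its left, and (R) for every run with a vacancy on its right.

Necessity follows by shifting an initial or final part of the run by one site. For sufficiency, let $K+\delta$ be admissible. Since $\delta_j$ is an integer, convexity gives
$$
\chi(d_j-\delta_j)-\chi(d_j)\ge(\delta_j)_-[\chi(d_j+1)-\chi(d_j)]+(\delta_j)_+[\chi(d_j-1)-\chi(d_j)].
$$
On a run $K$ is constant, so $\delta$ is nondecreasing. Thus $\delta_-$ is a nonnegative combination of indicators of initial parts, and $\delta_+$ of final parts. For obc, $\delta_-$ vanishes on a run touching the left end, and $\delta_+$ on a run touching the right end. Summing over each run proves the claim.

Conditions (L) with $r=1$ and (R) with $r=s$ read $d_1\ge-\frac12$ and $d_s\le\frac12$. So the points of a run lie in the $s$ unit cells of that run. Let $a_s$ be the volume of the set of ordered configurations of $s$ points in $[0,s]$ that satisfy (L) and (R). Let $b_s$ be the volume when only one condition is imposed; by reflection it does not matter which. We put $a_0=b_0=1$.

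Up to a null set, the configurations with a prescribed set of vacancies form a product of these sets. Given the vacancies, the runs are therefore independent and uniform on them. The probability of the vacancy set is
$$
\frac{M!}{N^M}\prod_{i=1}^ka_{L_i-1}\quad\text{(pbc)},\qquad
\frac{M!}{N^M}\,b_{s'}b_{s''}\prod_{i=2}^ka_{L_i-1}\quad\text{(obc)},
$$
where $s'$ and $s''$ are the lengths of the two end runs, and $L_1=s'+s''+1$.

Now take $k=1$ and $N=s+1$, and sum over the position of the vacancy:
$$
(s+1)a_s=\sum_{s'+s''=s}b_{s'}b_{s''}=\frac{(s+1)^s}{s!}.\tag{5}
$$
For general $k$, summing over the $L_1$ positions of the last site in the first block gives eq. (4). The conditional law of each block is the one found for $k=1$. ∎

## III. General solution in the continuum limit

We return to $\chi(d)=|d|^p$. Put $X(t)=\mathsf B(t)+\theta t$. Call a nondecreasing function $\kappa$ *admissible* if it maps $[0,1]$ into $[0,\theta]$ (obc), or if $\kappa(t+1)=\kappa(t)+\theta$ (pbc). The following statement is proved in Appendix A.

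**Proposition 2.** *There is a unique admissible minimiser $\kappa$ of $\int_0^1|X-\kappa|^p\,dt$. It is continuous, and for obc it satisfies $\kappa(0)=0$, $\kappa(1)=\theta$. Under the hypotheses of the Theorem,*
$$
\big(m_N,\ K_{\lceil n\,\cdot\rceil}/\sqrt N\big)\to(m,\kappa),\qquad m=X-\kappa,
$$
*in law, in the uniform norm. Each moment of $\|m_N\|_\infty$ is bounded uniformly over $M\ge N/2$.*

For $\theta=0$ the function $\kappa$ is constant, which gives part (a) in that case. In general, the limit does not depend on the sign of $M-N$. We can therefore identify its law by taking $M<N$ and using Proposition 1.

*One vacancy.* Let $M=N-1$, so that $\theta=0$. In lattice units,
$$
\chi(d+1)-\chi(d)=pN^{\frac{p-1}2}\int_0^1\psi\Big(\frac{d+x}{\sqrt N}\Big)dx .
$$
After division by $pN^{(p+1)/2}$, conditions (L) and (R) pass to the limit. They say that any limit point $U$ of the position of the vacancy satisfies $\int_U^t\psi(m)\ge0$ for all $t$. Hence $U=U_p$ for pbc and $U=U_o$ for obc. Read from the vacancy, the field converges to $e_p$ or to $e_o$, jointly with $U$.

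*Many vacancies.* Let $\theta>0$. By Proposition 1, the pbc solution is obtained by laying down $k$ blocks with the exchangeable law proportional to $\prod_iL_i^{L_i-1}/L_i!$, and then rotating uniformly. The factor $L_1$ in eq. (4) is the bias of the block that covers a given site.

We use the following known result [5, 6]. Under this exchangeable law, if $k/\sqrt N\to\theta>0$, the ranked sequence of the $L_i/N$ converges in law to the ranked sequence of jumps of $T$.

By exchangeability, the places in the list of the $r$ largest blocks, divided by $k$, tend to independent uniform variables. The jump times of $T$, divided by $\theta$, are also independent and uniform given the ranked jumps. Since $\sum\ell_i=1$, the positions of the large blocks converge to those of the corresponding jumps. For the same reason, the counting function of the vacancies, divided by $\sqrt N$, converges uniformly to the continuous inverse of $T$, rotated.

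On the $r$ largest blocks the field converges, by Proposition 1 and the one-vacancy case, to independent rescaled copies of $e_p$. These vanish at the block ends, so the convergence is uniform. The $i$-th largest block has at most $N/i$ sites. The moment bound of Proposition 2, applied to each block, therefore gives
$$
\Big\langle\sup_{\text{other blocks}}|m_N|^4\Big\rangle\le\text{const}\sum_{i>r}i^{-2}.
$$
Letting $r\to\infty$ proves part (a) for pbc. For obc, Proposition 1 changes only the size-biased block through the origin, and the one-vacancy case replaces its profile by $e_o$. This completes the proof of part (a).

The argument also identifies $\kappa$. Up to a rotation, $d\kappa$ is the image under $T$ of Lebesgue measure on $[0,\theta]$, and the blocks are the maximal intervals on which $\kappa$ is constant. We call a block *inner* unless it is the block through the origin for obc.

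## IV. Optimal cost and correlation function

### A. Optimal cost

Let $\theta>0$. By part (a), $\mathfrak e_p$ converges in law to $\sum_i\ell_i^{1+p/2}\int_0^1|e^{(i)}|^p$, and the moment bound gives convergence of the mean. With $E_\bullet=\langle\int_0^1|e_\bullet|^p\rangle$ denoting the two critical costs,
$$
\langle\mathfrak e_p\rangle\to\begin{cases}E_p\langle\ell^{p/2}\rangle&\text{for pbc},\\
E_p\langle\ell^{p/2}(1-\ell)\rangle+E_o\langle\ell^{1+p/2}\rangle&\text{for obc}.\end{cases}
$$

The minimax problem of [2] extends as well. Its cost, multiplied by $\sqrt N$, lies between $\|m_N\|_p$ and $\|m_N\|_\infty$ for every $p$. As $p\to\infty$, both $\|e_p\|_p$ and $\|e_p\|_\infty$ tend to $\xi/2$, where $\xi$ is the range of the underlying bridge. Also $\|e_p\|_\infty\le\xi$, and $\sqrt{\ell_i}\,\xi_i\to0$ because $\sum\ell_i^2\xi_i^4<\infty$. The two bounds therefore have the same limit, and the rescaled minimax cost converges in law to $\max_i\sqrt{\ell_i}\,\xi_i/2$. For obc, $\xi_i/2$ is replaced by $\sup|\mathsf B|$ in the block through the origin.

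### B. Correlation function

By Proposition 2, $C_N$ converges to the correlation function $C$ of $m$. Different blocks are correlated, because the mean profile $\langle e_p(v)\rangle$ does not vanish. We account for this through the response of $\kappa$ to a perturbation, which is computed in Appendix B.

**Proposition 3.** *Let $\theta>0$, let $h$ be continuous and periodic with $h(0)=0$, and let $\kappa_\epsilon$ be the minimiser for $X+\epsilon h$, $\epsilon>0$. Then $|\kappa_\epsilon-\kappa|\le\epsilon\|h\|_\infty$. Almost surely, for every $t$ interior to a block,*
$$
\lim_{\epsilon\downarrow0}\frac{\kappa_\epsilon(t)-\kappa(t)}\epsilon=\int h\,d\omega_t .
$$
*On an inner block, $\omega_t$ is the probability measure on that block with density proportional to $|m|^{p-2}$. On the remaining block it is the unit mass at the origin.*

Assume $\theta>0$. Extend $\phi$ periodically, and for obc extend $\kappa$ by $\kappa(t+1)=\kappa(t)+\theta$. Let $t$ be an independent uniform point, included in the averages, and write $DF=F(t+\tau)-F(t)$. Since $\langle(D\mathsf B)^2\rangle=2\phi(\tau)$ and $\langle D\kappa\rangle=\theta\tau$,
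$$
C(0)-C(\tau)=\tfrac12\langle(Dm)^2\rangle=\phi(\tau)-\langle D\mathsf B\,D\kappa\rangle+\tfrac12\operatorname{Var}D\kappa .\tag{6}
$$

*The cross term.* For fixed $t$, take
$$
h(u)=\operatorname{Cov}(\mathsf B(u),D\mathsf B)=\phi(u-t)-\phi(u-t-\tau)+\phi(t+\tau)-\phi(t).
$$
The Cameron–Martin formula gives $\langle D\kappa_\epsilon\rangle=\langle D\kappa\;e^{\epsilon D\mathsf B-\epsilon^2\phi(\tau)}\rangle$. We differentiate at $\epsilon=0$, using Proposition 3 and dominated convergence, and then average over $t$. The result is
$$
\langle D\mathsf B\,D\kappa\rangle=\langle\phi(\tau+\Delta)+\phi(\tau-\Delta)-2\phi(\Delta)\rangle,\tag{7}
$$
where $\Delta$ is the displacement from $t$ to a point sampled from $\omega_t$.

The block containing $t$ has length $\ell$, and the relative position $U$ of $t$ in it is uniform and independent. Hence $\Delta=\ell(V-U)$, where $V$ is the relative position of the sampled point.

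- For pbc, $V$ has the law of $V_p$ and is independent of $\ell$.
- For obc, given $\ell$, the block is inner with probability $1-\ell$, and then $V$ has the law of $V_p$. Otherwise $V=1-U_o$, which has the law of $V_o$ by Appendix C.

With this notation, both lines of eq. (3) read
$$
g(\tau)=\Big\langle\ell^{-1}\big[(\ell V-\tau)_+^2-\tfrac14(\ell-\tau)_+^2\big]\Big\rangle .\tag{8}
$$

The symmetry $\mathsf B(t)\mapsto-\mathsf B(-t)$ maps $e_p(v)$ to $-e_p(1-v)$. It follows that $\langle\int_0^1e_p\rangle=0$ and that, given $\ell$, the law of $V$ is symmetric about $\frac12$. So $\Delta$ is symmetric, and its density at $\tau>0$ is
$$
j(\tau)=\langle\ell^{-1}\mathbf 1_{\ell V>\tau}\rangle .
$$
Since $\phi''=\sum_{i\in\mathbb Z}\delta_i-1$, the second derivative of (7) on $(0,1)$ is $2[j(\tau)+j(1-\tau)-1]$.

*The variance term.* Appendix C shows that, on $(0,1)$,
$$
\frac{d^2}{d\tau^2}\,\tfrac12\operatorname{Var}D\kappa=\sigma(\tau)+\sigma(1-\tau)-1,\qquad\sigma(\tau)=\tfrac12\langle\ell^{-1}\mathbf 1_{\ell>\tau}\rangle .\tag{9}
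$$

Differentiating eq. (6) twice now gives
$$
C''(\tau)=(2j-\sigma)(\tau)+(2j-\sigma)(1-\tau).
$$
By eq. (8), $g''=2j-\sigma$. The difference $C(\tau)-g(\tau)-g(1-\tau)$ is thus affine. It is also symmetric about $\frac12$, so it equals a constant $c_*$.

*The constant.* For pbc we evaluate $c_*$ in two ways. At $\tau=0$,
$$
C(0)=c_p\Big\langle\sum_i\ell_i^2\Big\rangle=c_p\langle\ell\rangle,\qquad g(0)=\langle\ell\rangle\operatorname{Var}V_p,\qquad g(1)=0 .
$$
Hence $c_*=(c_p-\operatorname{Var}V_p)\langle\ell\rangle$.

Next we integrate over $\tau$. The quantity $\int e_p^2-(\int e_p)^2$ equals $\int\mathsf B^2-(\int\mathsf B)^2$, whose mean is $\frac1{12}$. The integrals of $m$ over different blocks are independent and centred, given the lengths. Therefore
$$
\int_0^1C\,d\tau=\Big\langle\Big(\int_0^1m\Big)^2\Big\rangle=\big(c_p-\tfrac1{12}\big)\langle\ell^2\rangle .
$$
By symmetry $\langle V_p^3\rangle=\frac18+\frac32\operatorname{Var}V_p$, and so
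$$
2\int_0^1g\,d\tau=2\langle\ell^2\rangle\Big(\tfrac13\langle V_p^3\rangle-\tfrac1{12}\Big)=\big(\operatorname{Var}V_p-\tfrac1{12}\big)\langle\ell^2\rangle .
$$
Hence also $c_*=(c_p-\operatorname{Var}V_p)\langle\ell^2\rangle$. Since $\langle\ell^2\rangle<\langle\ell\rangle$, we conclude that $\operatorname{Var}V_p=c_p$ and $c_*=0$.

For obc, $C(0)=c_p\langle\ell(1-\ell)\rangle+\frac16\langle\ell^2\rangle$. This equals $g(0)$ because $\operatorname{Var}V_o=\frac16$, so again $c_*=0$.

Finally, let $\theta=0$. Then $Dm=D\mathsf B$, which gives eq. (1). Eq. (3) agrees with it, because symmetry of $V_\bullet$ yields $\gamma_\bullet(\tau)+\gamma_\bullet(1-\tau)=\operatorname{Var}V_\bullet-\phi(\tau)$. The formula for $\gamma_2$ follows from $\langle(V_2-x)_+^2\rangle=\frac13(1-x)_+^3$. The Theorem is proved. ∎

### C. Universal behaviour

Since $\langle V\rangle=\frac12$, eq. (8) gives $C(\tau)=C(0)-\tau/2+o(\tau)$ as $\tau\to0$. The universal cusp found in [2] thus persists for every $\theta$.

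As $\theta\to\infty$ we have $\theta^2\ell\to Z^2$, with $\theta^2\ell\le Z^2$. By dominated convergence, for both boundary conditions,
$$
\theta^2C(r/\theta^2)\to G_p(r):=\langle Z^2\gamma_p(r/Z^2)\rangle .
$$
Writing $Z^2=r+y$,
$$
G_p(r)=\frac{e^{-r/2}}{\sqrt{2\pi}}\int_0^\infty\frac{\big\langle(yV_p-r(1-V_p))_+^2\big\rangle-y^2/4}{(r+y)^{3/2}}\,e^{-y/2}\,dy .
$$
The average in the numerator is at most $y^2$. It tends to zero as $r\to\infty$, because $V_p<1$ almost surely. Therefore, for every $p$,
$$
G_p(r)\sim-\frac{4\,e^{-r/2}}{\sqrt{2\pi r^3}},\qquad r\to\infty .\tag{10}
$$
The limits are taken in the order $N$, $\theta$, $r$. In this sense the correlation length is $2N/\theta^2=2(\rho-1)^{-2}$ lattice spacings, so that $\nu=2$.

The zero set of $m$ has Lebesgue measure zero. Part (a) therefore also implies convergence of the position-averaged correlations of $\operatorname{sign}m_N$. For given $p$ and boundary conditions, the limit depends only on $\tau$ and on $\theta=\lim|\rho-1|N^{1/2}$. This proves, for $p>1$, the finite size scaling form proposed in [1], with $\nu=2$.

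## V. Conclusions

The Brownian bridge solution of [2] is the endpoint $\theta=0$ of an exactly solvable family. For $\theta>0$ the unmatched points cut the system into copies of the critical problem, and the law of the cuts does not depend on $p$. The correlation function is an average over the length of a single block. Its cusp at short distance and its tail (10) are universal. The critical constants $c_p$ and $\frac16$ turn out to be the variances of $V_p$ and $V_o$.

We have no closed form for the law of $V_p$ when $p\ne2$. The finite size decomposition is proved for $M<N$, while $M>N$ is covered only in the limit. Exponents $p\le1$ are not treated.

## Appendix A. Convergence to the continuum problem

*The minimiser.* Here $\mathsf B$ may be any continuous periodic function vanishing at $0$. The admissible functions form a closed convex subset of $L^p[0,1]$, so the minimiser exists and is unique.

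Suppose that it jumps at $t_0$. If $X(t_0)>\kappa(t_0^-)$, raising $\kappa$ slightly on a short interval to the left of $t_0$ lowers the cost. Otherwise $X(t_0)<\kappa(t_0^+)$, and lowering $\kappa$ slightly to the right of $t_0$ does so. Hence $\kappa$ is continuous. For obc the same argument applies at the ends, with the convention $\kappa(0^-)=0$ and $\kappa(1^+)=\theta$.

*An a priori bound.* Let
$$
\eta=\max_j\Big|u_j-\frac jn\Big|+\max_j\Big|v_j-\frac j{n+k}\Big|,\qquad K_j^+=\Big\lceil\frac{jk}n+(n+k)\eta\Big\rceil .
$$
If $K$ is admissible, so is $\min(K,K^+)$. Wherever $K_j>K_j^+$, we have $u_j\le v_{j+K_j^+}<v_{j+K_j}$, so taking the minimum shortens the edge. The optimum therefore satisfies $K\le K^+$. Together with the symmetric lower bound, this gives
$$
\Big|K_j-\frac{jk}n\Big|\le(n+k)\eta+1,\qquad|u_j-v_{j+K_j}|\le2\eta+\frac1{n+k}.\tag{A1}
$$
The Dvoretzky–Kiefer–Wolfowitz inequality [12] bounds all moments of $\sqrt N\eta$ for $M\ge N/2$. This proves the moment bound.

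*Convergence.* One of the two point sets is the grid. The quantile process of the other converges in law to a Brownian bridge [12]. By Skorokhod's representation theorem we may assume that it converges uniformly, almost surely. Choosing the sign of $\mathsf B$ suitably, we get, for $K_j=O(\sqrt N)$ and uniformly in $1\le j\le n$,
$$
\sqrt N\,(u_j-v_{j+K_j})=X(j/n)-K_j/\sqrt N+o(1).\tag{A2}
$$

By (A1), the optimal functions $K_{\lceil nt\rceil}/\sqrt N$ are monotone and bounded on $[0,1]$. By Helly's theorem, every subsequence has a further subsequence converging almost everywhere to an admissible $\kappa^*$.

Conversely, the minimiser $\kappa$ is the limit of rescaled admissible sequences. For $\theta>0$, take $\lfloor k\kappa(j/n)/\theta\rfloor$. For $\theta=0$, the function $\kappa$ is a constant and we take $\lfloor\kappa\sqrt N+jk/n\rfloor$. Comparing costs by means of (A2) shows that $\kappa^*$ is a minimiser, so $\kappa^*=\kappa$. Monotone functions that converge to a continuous limit converge uniformly. For obc this includes the ends, since $0\le K_j\le k$.

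It remains to pass from the label $j$ to the position on the grid. The two differ by $O(\sqrt N)$ sites, which is immaterial because $m$ is continuous. Consider a vacancy at $t$, lying between the partners of $u_j$ and $u_{j+1}$. In lattice units, optimality gives $d_j\le\frac12$ and $d_{j+1}\ge-\frac12$. Both $d_j/\sqrt N$ and $d_{j+1}/\sqrt N$ equal $m(t)+o(1)$, so $m(t)=o(1)$ uniformly over such vacancies. Vacancies at the ends of the interval are covered by $m(0)=m(1)=0$. Hence $m_N\to m$ uniformly. ∎

## Appendix B. Response of the solution to a perturbation

*Lipschitz bound.* Suppose $X\le X'+\delta$ with $\delta\ge0$, and let $\kappa,\kappa'$ be the two minimisers. The functions $\min(\kappa,\kappa'+\delta)$ and $\max(\kappa-\delta,\kappa')$ are admissible. By convexity, the sum of their costs for $X$ and $X'$ is at most that of $\kappa$ and $\kappa'$. Uniqueness then gives $\kappa\le\kappa'+\delta$. Applying this in both directions yields $|\kappa_\epsilon-\kappa|\le\epsilon\|h\|_\infty$.

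*Optimality condition.* Put $A(u)=\int_0^u\psi(m)$. For pbc, $A$ is periodic, since constants may be added to $\kappa$. Vary the measure $d\kappa$ towards $\theta\delta_s$, keeping $\kappa(0)$ fixed. Integration by parts gives $\theta A(s)\ge\int_0^1A\,d\kappa$ for every $s$. So $A$ attains its minimum at every point of the support of $d\kappa$.

Fix $t$, and put $z=\kappa(t)$ and $F(u)=\int_0^u\psi(X-z)$. The derivative of $F-A$ has the sign of $\kappa-z$, so $F-A$ is minimal exactly on $\{\kappa=z\}$. This set meets the support of $d\kappa$. Hence *the minimisers of $F$ are the minimisers of $A$ that lie in $\{\kappa=z\}$*.

The same holds for the perturbed problem, with $z_\epsilon=\kappa_\epsilon(t)$ and $F_\epsilon(u)=\int_0^u\psi(X+\epsilon h-z_\epsilon)$. By the Lipschitz bound, $F_\epsilon\to F$ locally uniformly.

*Inner blocks.* Let $t$ lie in the inner block $(a,b)$. By part (a) of the Theorem and the uniqueness of $U_p$, the only minimisers of $F$ are $a$ and $b$.

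Let $[a_\epsilon,b_\epsilon]=\{\kappa_\epsilon=z_\epsilon\}$, which contains $t$ and has length at most one. For small $\epsilon$ both endpoints are in the support of $d\kappa_\epsilon$; for obc this uses $0<z<\theta$. They therefore minimise $F_\epsilon$, and it follows that $a_\epsilon\to a$ and $b_\epsilon\to b$.

Minimality of $a,b$ for $F$, and of $a_\epsilon,b_\epsilon$ for $F_\epsilon$, gives
$$
\int_a^{b_\epsilon}(F'_\epsilon-F')\,du\le0\le\int_{a_\epsilon}^b(F'_\epsilon-F')\,du .\tag{B1}
$$
Put $q_\epsilon=(z_\epsilon-z)/\epsilon$, which is bounded. Then
$$
F_\epsilon'-F'=\psi\big(X-z+\epsilon(h-q_\epsilon)\big)-\psi(X-z).
$$
For $x\neq0$ and $|y|\le1$ we have $|\psi(x+y)-\psi(x)|\le\text{const}\,|y|\,(1+|x|^{p-2})$. Almost surely $X$ has bounded occupation densities on bounded time intervals [13]. Thus $|X-z|^{p-2}$ is locally integrable for all $z$ simultaneously.

We may therefore divide (B1) by $\epsilon$ and use dominated convergence. Every limit point $q$ of $q_\epsilon$ satisfies $\int_a^b|m|^{p-2}(h-q)\,du=0$, which is the stated formula.

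*The block through the origin (obc).* Suppose $\{\kappa=0\}=[0,b]$ and $t<b$. By the uniqueness of $U_o$, the only minimiser of $F$ is $b$. If $z_\epsilon>0$ along a sequence $\epsilon\to0$, then $a_\epsilon\le t$ minimises $F_\epsilon$. A limit point of $a_\epsilon$ would be a minimiser of $F$ smaller than $b$, which is impossible. So $\kappa_\epsilon(t)=0$ for small $\epsilon$, and the derivative is $0=h(0)$. The right end is symmetric. ∎

## Appendix C. Probability distributions used in the text

*Uniqueness of $U_p$ and $U_o$.* Let $A$ be the function to be minimised. Let $I,J$ be disjoint closed intervals or arcs with rational ends. Take a smooth nonzero $h\ge0$, supported in the gap from $I$ to $J$ and away from the origin, and replace $\mathsf B$ by $\mathsf B+\epsilon h$.

For $s\in I$ and $t\in J$, the difference $A(t)-A(s)$ increases strictly with $\epsilon$. For obc this is immediate. For pbc, $\lambda_p$ decreases strictly, and $A(t)-A(s)$ is minus the integral of $\psi(\mathsf B+\lambda_p)$ over the complementary arc, where $h=0$.

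Thus $\min_IA=\min_JA$ for at most one value of $\epsilon$. By Fubini's theorem and the Cameron–Martin theorem, this tie has probability zero at $\epsilon=0$. A countable union over $I,J$ proves uniqueness.

*The law of $U_o$.* By eq. (5) and Stirling's formula,
$$
\Big(\sum_sb_se^{-s}e^{-qs}\Big)^2\sim\text{const}\;q^{-1/2},\qquad q\downarrow0 .
$$
By the continuity theorem for Laplace transforms, the measures $\mu_R=R^{-1/4}\sum_sb_se^{-s}\delta_{s/R}$ converge, as $R\to\infty$, to a multiple of $x^{-3/4}dx$. Under $\mu_R\otimes\mu_R$, normalised on $\{x+y\le1\}$, the law of $x/(x+y)$ therefore tends to $\mathrm{Beta}(\frac14,\frac14)$.

This law is also a mixture, over $s\le R$, of the laws of $s'/s$ in the obc problem with $s$ points and one vacancy. The mixture gives vanishing weight to bounded $s$, and $s'/s\to U_o$ by Section III. Hence $U_o\sim\mathrm{Beta}(\frac14,\frac14)$ for every $p$.

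*Proof of eq. (9).* A uniformly placed arc of length $\tau$ covers two points at forward distance $d$ with probability $(\tau-d)_++(\tau-1+d)_+$. The increments of $T$ are exchangeable, and $T_{\theta-x}$ has the law of $1-T_x$. It follows that
$$
\langle(D\kappa)^2\rangle=2\int_0^\tau(\tau-u)S(u)\,du,\qquad S(\tau)=\theta\int_0^\theta\frac{f_x(\tau)f_{\theta-x}(1-\tau)}{f_\theta(1)}\,dx .
$$
The left side of eq. (9) is thus $S(\tau)-\theta^2$.

Put $v=\tau(1-\tau)$ and $Y=\theta\tau-\sqrt v\,Z$. Completing the square gives
$$
S(\tau)=v^{-1}\big\langle Y(\theta-Y)\mathbf 1_{0<Y<\theta}\big\rangle .
$$
Without the indicator, this expression equals $\theta^2-1$.

Let $a=\theta\sqrt{\tau/(1-\tau)}$, and let $\mathsf n$ and $\mathsf Q$ be the density and the upper tail of $Z$. Removing the event $\{Y<0\}=\{Z>a\}$ adds the term
$$
\big\langle(Z-a)_+^2\big\rangle+\frac a\tau\big\langle(Z-a)_+\big\rangle=(1-\theta^2)\mathsf Q(a)+\frac{\theta^2}a\,\mathsf n(a)=\int_a^\infty\Big(1+\frac{\theta^2}{w^2}\Big)\mathsf n(w)\,dw .
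$$
By eq. (2), the last integral is $\sigma(\tau)$. Symmetrically, removing $\{Y>\theta\}$ adds $\sigma(1-\tau)$. Hence $S(\tau)=\theta^2-1+\sigma(\tau)+\sigma(1-\tau)$, which proves eq. (9). ∎
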